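\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\ups}{\upsilon}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Distributed Estimation and Self-Confidence Equilibria\\ Through One Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider agents who pool uncorrelated unbiased measurements by French--DeGroot averaging, each choosing her self-confidence so as to minimize the variance of her own limiting estimate. Como, Fagnani, and Proskurnikov proved that the Pareto frontier and the set of strict Nash equilibria of this game are one explicit segment. We give a short proof that uses no derivatives and computes no best responses. By Pythagoras' theorem, every agent wants a certain line to pass close to a fixed point. On the segment, the line passes through that point. At any other profile without stubborn agents, someone can correct one coordinate of the line's nearest point, and gains by doing so. We also recover the known necessary conditions for non-strict equilibria.
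\end{abstract}

\noindent\emph{Keywords:} Opinion dynamics, wisdom of crowds, Nash equilibria, orthogonal projection.

\section{Introduction}

A crowd can estimate an unknown quantity better than any of its members, provided that their guesses are weighted properly. For uncorrelated unbiased guesses, it is classical that the best weights are inversely proportional to the variances.

In a social network, the weights are produced by interaction and need not be the best ones. For the averaging model of \citet{French} and \citet{DeGroot}, this issue is studied by \citet{GJ} in large populations and by \citet{TWB} in finite groups. \citet{CFP22} let every agent choose strategically the weight that she puts on her own opinion. Their main theorem states that the strict Nash equilibria of the resulting game are exactly its Pareto-optimal profiles, and lists them.

The original proof and its expanded version in \citet{CFP25} follow the same route. A convex program gives the Pareto frontier. The cost is then differentiated in new variables, and the best responses are computed, with a continuity argument at full self-confidence. Unwanted equilibria are excluded by reducing to the zero profile and summing first-order conditions. Profiles with stubborn agents are treated through best response sets and absorption probabilities.

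Our contribution is a proof that rests on one identity, equation \eqref{eq:pyth} below, which expresses an agent's cost through the distance from a fixed point to a line. The Pareto frontier is where this distance vanishes. A squared distance is a sum of squares, and in the absence of stubborn agents each agent controls one of them, so the same identity exhibits a profitable deviation. This replaces the convex program, the differentiation, the best response formula, the continuity argument, and the reduction to the zero profile. For stubborn agents, the main theorem then needs only the fact that nobody else influences the limit.

Several ingredients are borrowed. The identity is the one behind the usual projection proof of the Cauchy--Schwarz inequality. Writing a ratio as an optimum over an auxiliary scalar, here the position along a line, is known in fractional programming as the quadratic transform \citep{SY}. The test applied to the noisiest stubborn agent, inequality \eqref{eq:noisy} with its equality case, is due to \citet{CFP22}; see also \citet[Propositions 4 and 5]{CFP25}. What we add is the geometric reading of the game and the deviation that it provides.

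The paper is organized as follows. Section~\ref{sec:setup} describes the model, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:future} raises two further questions.

\section{Problem setup}\label{sec:setup}

\subsection{Notation and graph-theoretic notions}

We write $\one$ for the all-one vector, $\delta^i$ for the $i$th coordinate vector, $[z]$ for the diagonal matrix with diagonal $z$, and $\|\cdot\|$ for the Euclidean norm. A prime denotes transposition. Vector inequalities are entry-wise, and stochastic means row-stochastic.

The graph $\mc G_M$ of a stochastic matrix $M$ has a link $(i,j)$ when $M_{ij}>0$. The matrix is \emph{irreducible} if $\mc G_M$ is strongly connected, and \emph{aperiodic} if the cycle lengths of $\mc G_M$ have greatest common divisor $1$. For a set of nodes $\mc S$, the \emph{restricted graph} $\mc G_M[\mc S]$ has node set $\mc S$, with a link from $i$ to $j\ne i$ when some path from $i$ to $j$ in $\mc G_M$ has no intermediate node in $\mc S$. A \emph{directed ring} is a strongly connected graph whose in- and out-degrees all equal $1$.

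Two textbook facts are needed to define the game, and no other cited result is used in the proofs.
\begin{enumerate}
\item[(F1)] If $M$ is stochastic and irreducible, then the solutions of $y'M=y'$ are the multiples of a single positive probability vector \citep[Ch.~2]{BP}.
\item[(F2)] The powers of a stochastic matrix $M$ converge if $M$ is irreducible and aperiodic, or if from every node of $\mc G_M$ one can reach a node $j$ with $M_{jj}=1$ \citep[Chs.~III--IV]{KS}.
\end{enumerate}

\subsection{Opinion dynamics and social power}

Let $\mc V=\{1,\dots,n\}$, with $n\ge2$, be the set of agents. Fix an irreducible aperiodic stochastic \emph{influence matrix} $P$, and let $\pi>0$ be its \emph{centrality vector}, the probability vector given by (F1). In \citet{CFP22} the diagonal of $P$ is zero, which forces $n\ge2$; we allow any diagonal.

Given a \emph{self-confidence profile} $z$ in $\mc Z=[0,1]^n$, opinions evolve as
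\[
x(t+1)=W(z)x(t),\qquad W(z)=[z]+(I-[z])P.
\]
The agents in $\mc S(z)=\{i:z_i=1\}$ are called \emph{stubborn}. Every link of $\mc G_P$ that leaves a non-stubborn agent is also a link of $\mc G_{W(z)}$. Thus $W(z)$ is irreducible and aperiodic if nobody is stubborn, and otherwise every node can reach a stubborn one. By (F2), the stochastic matrix $H(z)=\lim_{t\to\infty}W(z)^t$ exists. The following properties are well known, and we prove them for completeness.

\begin{proposition}\label{prop:H}
Let $z\in\mc Z$.
\begin{enumerate}
\item[(i)] If $\mc S(z)=\emptyset$, every row of $H(z)$ is proportional to $\big(\pi_j/(1-z_j)\big)_{j\in\mc V}$.
\item[(ii)] If $\mc S(z)\neq\emptyset$, every row of $H(z)$ vanishes outside $\mc S(z)$, and the row of a stubborn agent $i$ is $\delta^i$.
\end{enumerate}
\end{proposition}

\begin{proof}
The relation $HW=H$ reads $H(I-[z])(I-P)=0$. By (F1), there are scalars $c_i$ with $H_{ij}(1-z_j)=c_i\pi_j$ for all $i,j$. This gives (i). If some $z_j$ equals $1$, then every $c_i$ is zero, so all rows vanish outside $\mc S(z)$. Finally, a stubborn agent $i$ has row $\delta^i$ in every power of $W$.
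\end{proof}

\subsection{The distributed estimation game}

The initial opinions are uncorrelated random variables with a common mean $\theta$ and standard deviations $\sigma_i>0$. Put $\sigma^2=(\sigma_1^2,\dots,\sigma_n^2)$. The \emph{cost} of agent $i$ is the variance of her limiting opinion,
\[
\ups_i(z)=\sum_{j\in\mc V}H_{ij}(z)^2\sigma_j^2 .
\]
A \emph{deviation} of agent $k$ from $z$ is a profile $\bar z\in\mc Z$ that differs from $z$ in entry $k$ and in no other.

\begin{definition}
A profile $z\in\mc Z$ is
\begin{enumerate}
\item[(i)] \emph{Pareto-optimal} if no profile lowers some agent's cost without raising another's;
\item[(ii)] a \emph{Nash equilibrium} if $\ups_k(\bar z)\ge\ups_k(z)$ for every deviation $\bar z$ of every agent $k$;
\item[(iii)] a \emph{strict Nash equilibrium} if all the inequalities in (ii) are strict.
\end{enumerate}
The sets of such profiles are denoted by $\mc P$, $\mc N$, and $\mc N^*$, respectively.
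\end{definition}

\section{Main results}\label{sec:main}

Both statements below assume the setting of Section~\ref{sec:setup}. The first is the main theorem of \citet[Theorem 1]{CFP22}. Its last sentence covers the formulation in \citet[Theorem 1]{CFP25}.

\begin{theorem}\label{thm:main}
Let
\[
\mc Z^*=\{\one-\alpha[\pi]\sigma^2:\ 0<\alpha\le\alpha_*\},\qquad
\alpha_*=\frac1{\max_i\pi_i\sigma_i^2}.
\]
Then $\mc P=\mc N^*=\mc Z^*$. Moreover, every Nash equilibrium without stubborn agents lies in $\mc Z^*$.
\end{theorem}

The second is the companion result on the remaining equilibria \citep[Theorem 2]{CFP22}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:other}
If $z\in\mc N\setminus\mc N^*$, then
\begin{enumerate}
\item[(i)] at least two agents are stubborn;
\item[(ii)] all stubborn agents have the same variance;
\item[(iii)] $\mc G_P[\mc S(z)]$ is a directed ring.
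\end{enumerate}
\end{theorem}

In particular, $\mc N=\mc Z^*$ when the variances are pairwise distinct.

\subsection{Numerical example}\label{sec:example}

Take $n=3$, $P=(\one\one'-I)/2$, and $\sigma^2=(1,1,4)$. Then $\pi=\one/3$ and
\[
\mc Z^*=\{(1-s,\,1-s,\,1-4s):\ 0<s\le1/4\}.
\]
On this segment every agent has cost $4/9$. At $z=0$ every agent has cost $2/3$, and agent $1$ can lower hers to $9/16$ by choosing self-confidence $1/2$. This is the deviation constructed in the proof below.

\section{Proofs}\label{sec:proofs}

\subsection{The cost as a distance}

Let $a=(1/\sigma_j)_{j\in\mc V}$, and let $\ell_i(z)$ be the line through the origin spanned by $q=(H_{ij}(z)\sigma_j)_{j\in\mc V}$. Since $a'q=1$ and $\|q\|^2=\ups_i(z)$, the orthogonal projection of $a$ on this line is $q/\ups_i(z)$. Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
\dist\big(a,\ell_i(z)\big)^2=\|a\|^2-\frac1{\ups_i(z)} .
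\end{equation}
Hence \emph{an agent lowers her cost exactly when she brings her line closer to $a$}.

If nobody is stubborn, then by Proposition~\ref{prop:H}(i) all agents have the same line,
\begin{equation}\label{eq:line}
\ell(z)=\left\{\Big(\frac{\alpha\pi_j\sigma_j}{1-z_j}\Big)_{j\in\mc V}:\ \alpha\in\R\right\}.
\end{equation}

\subsection{The Pareto frontier and the strict equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: $\mc P=\mc Z^*\subseteq\mc N^*$.}
If $z<\one$, then \eqref{eq:line} shows that $a\in\ell(z)$ exactly when $z=\one-\alpha[\pi]\sigma^2$ for some $\alpha$. For such $z$, the constraints $0\le z<\one$ amount to $0<\alpha\le\alpha_*$. If someone is stubborn, then every row of $H(z)$ has a zero entry by Proposition~\ref{prop:H}(ii), so no $\ell_i(z)$ contains $a$.

By \eqref{eq:pyth}, every agent therefore has cost $\|a\|^{-2}$ on the nonempty set $\mc Z^*$, and a strictly larger cost everywhere else. Thus $\mc P=\mc Z^*$. Distinct points of $\mc Z^*$ differ in all $n\ge2$ entries, so every deviation from such a point leaves $\mc Z^*$. Thus $\mc Z^*\subseteq\mc N^*$.

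\medskip
\emph{Step 2: if $z<\one$ and $z\notin\mc Z^*$, then $z\notin\mc N$.}
Let $b>0$ be the projection of $a$ on $\ell(z)$. Since $b\ne a$, we have $\|b\|<\|a\|$, and so $b_k<a_k$ for some $k$. Let agent $k$ deviate to the value $\bar z_k\in(z_k,1)$ given by
\[
1-\bar z_k=\frac{b_k}{a_k}\,(1-z_k).
\]
By \eqref{eq:line}, the new line $\ell(\bar z)$ contains the point obtained from $b$ by replacing $b_k$ with $a_k$. This point is strictly closer to $a$ than $b$ is, so agent $k$ has lowered her cost.

\medskip
\emph{Step 3: if $\mc S(z)\neq\emptyset$, then $z\notin\mc N^*$.}
We use Proposition~\ref{prop:H}(ii). If $k$ is the only stubborn agent, then any other agent has cost $\sigma_k^2$ whichever value in $[0,1)$ she chooses, so $z\notin\mc N^*$. If there are several, let $k$ have the largest variance among them, and let her deviate to $\bar z_k=0$. Her cost does not increase:
\begin{equation}\label{eq:noisy}
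\ups_k(\bar z)=\sum_{j\in\mc S(\bar z)}H_{kj}(\bar z)^2\sigma_j^2
\le\sum_{j\in\mc S(\bar z)}H_{kj}(\bar z)\,\sigma_k^2=\sigma_k^2=\ups_k(z).
\end{equation}

Steps 2 and 3 give $\mc N^*\subseteq\mc Z^*$, and Step 2 is also the last assertion of the theorem.
\end{proof}

\begin{remark}
Choosing a coordinate in which $b$ falls short of $a$ makes the deviation an increase in self-confidence. This is why the constraint $z\ge0$ needs no separate treatment. In Section~\ref{sec:example}, at $z=0$, we have $a=(1,1,\frac12)$ and $b=(\frac12,\frac12,1)$. Agent $1$ corrects her coordinate with $\bar z_1=\frac12$, whereas agent $3$ would need the inadmissible value $-1$.
\end{remark}

\subsection{The non-strict equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Let $z\in\mc N\setminus\mc N^*$ and $\mc S=\mc S(z)$. Theorem~\ref{thm:main} gives $\mc S\ne\emptyset$.

Suppose that $\mc S=\{k\}$. Then $\ell_k(z)$ is the $k$th coordinate axis, whose nearest point to $a$ is $a_k\delta^k$. Let agent $k$ deviate to $\bar z_k=1-\alpha\pi_k\sigma_k^2$, with $\alpha>0$ small. The point of $\ell(\bar z)$ with parameter $\alpha$ in \eqref{eq:line} has $k$th entry $a_k$, and its $j$th entry lies in $(0,a_j)$ for every $j\neq k$. It is strictly closer to $a$ than $a_k\delta^k$ is, contradicting $z\in\mc N$. This proves (i).

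Now let $k$ be any agent of largest variance in $\mc S$, and let her deviate to $\bar z_k=0$. Since $z\in\mc N$, equality holds term by term in \eqref{eq:noisy}. Hence the stochastic row $(H_{kj}(\bar z))_j$ has only one positive entry, and its index $j$ satisfies $\sigma_j=\sigma_k$.

On the other hand, $H_{kj}(\bar z)>0$ for every link $(k,j)$ of $\mc G_P[\mc S]$. Indeed, the path defining the link is also a path of $\mc G_{W(\bar z)}$, so $(W(\bar z)^t)_{kj}>0$ for some $t$, and this entry is nondecreasing in $t$ because $W_{jj}(\bar z)=1$. Therefore $k$ has at most one out-neighbor in $\mc G_P[\mc S]$, and that neighbor again has the largest variance in $\mc S$.

Cutting paths of $\mc G_P$ at their visits to $\mc S$ shows that $\mc G_P[\mc S]$ is strongly connected. The largest variance thus propagates to all of $\mc S$, proving (ii), and all out-degrees equal $1$. There are then $|\mc S|$ links and no node has in-degree $0$, so all in-degrees equal $1$ as well. This proves (iii).
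\end{proof}

\section{Future works}\label{sec:future}

The argument suggests two questions. First, by \eqref{eq:pyth}, the deviation in Step 2 raises the precision $1/\ups_k$ by at least $(a_k-b_k)^2$. It would be interesting to turn this bound into a rate for the asynchronous best response dynamics, whose convergence is proved in \citet{CFP25}.

Second, identity \eqref{eq:pyth} remains true for correlated measurements with a positive definite covariance matrix $\Sigma$, on taking $a=\Sigma^{-1/2}\one$ and $q=\Sigma^{1/2}H(z)'\delta^i$. The agents then control directions that are no longer orthogonal, so Step 2 would have to be adapted.

\begin{thebibliography}{9}

\bibitem[Berman and Plemmons(1994)]{BP}
Berman, A. and Plemmons, R.J. (1994). \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, Philadelphia.

\bibitem[Como et~al.(2022)]{CFP22}
Como, G., Fagnani, F., and Proskurnikov, A.V. (2022). Reaching optimal distributed estimation through myopic self-confidence adaptation. \emph{IFAC-PapersOnLine}, 55(30), 442--447. arXiv:2207.01384.

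\bibitem[Como et~al.(2025)]{CFP25}
Como, G., Fagnani, F., and Proskurnikov, A.V. (2025). Wisdom of crowds through myopic self-confidence adaptation. arXiv:2506.18195.

\bibitem[DeGroot(1974)]{DeGroot}
DeGroot, M.H. (1974). Reaching a consensus. \emph{Journal of the American Statistical Association}, 69, 118--121.

\bibitem[French(1956)]{French}
French, J.R.P., Jr. (1956). A formal theory of social power. \emph{Psychological Review}, 63, 181--194.

\bibitem[Golub and Jackson(2010)]{GJ}
Golub, B. and Jackson, M.O. (2010). Na\"ive learning in social networks and the wisdom of crowds. \emph{American Economic Journal: Microeconomics}, 2(1), 112--149.

\bibitem[Kemeny and Snell(1976)]{KS}
Kemeny, J.G. and Snell, J.L. (1976). \emph{Finite Markov Chains}. Springer, New York.

\bibitem[Shen and Yu(2018)]{SY}
Shen, K. and Yu, W. (2018). Fractional programming for communication systems, Part I: Power control and beamforming. arXiv:1802.10192.

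\bibitem[Tian et~al.(2022)]{TWB}
Tian, Y., Wang, L., and Bullo, F. (2022). How social influence affects the wisdom of crowds in influence networks. arXiv:2204.13610.

\end{thebibliography}
\end{document}
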